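# On the optimal order of regularized Newton methods for ill-posed convex optimization under a source condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex minimization in Hilbert space when the Hessian at the solution may be singular and have nonclosed range, so that no error bound need hold. The objective is assumed to have a minimizer and a Lipschitz continuous third derivative with a known constant. We give a regularized Newton method that evaluates one Hessian per iteration and converges strongly from every starting point. Suppose that the initial error lies in the range of the $\nu$th power of the Hessian at the solution, where $\nu>1/2$. This source condition is weaker than the local error bound condition. With suitable parameters, the method then attains any R-order below $2\nu$ using a bounded number of gradients per iteration, and in particular converges cubically if $\nu>3/2$. It attains the order $2\nu$ when the number of gradients per iteration may grow geometrically. In infinite dimensions, no deterministic method with such a budget can guarantee a higher order. Under a linear perturbation of size $\delta$, an a priori stopping rule gives the error $O(\delta^{\nu/(1+\nu)})$ after $O(\log\log(1/\delta))$ evaluations.

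**MSC:** 65K05, 65J20, 90C25, 90C60

**Keywords:** Convex optimization; Regularized Newton method; Ill-posed problem; Source condition; Order of convergence; Lower bound

## 1. Introduction

Let $H$ be a real Hilbert space. We are concerned with the problem

$$\min f(x),\quad x\in H, \tag{1.1}$$

where $f$ is a smooth convex function with gradient $g$ and Hessian $G$. The solution set $X$ is assumed to be nonempty. Given a starting point $x_0$, we write $x^*$ for the point of $X$ nearest to $x_0$, and put $A=G(x^*)$ and $u=x_0-x^*$. We say that $\{x_k\}$ converges with R-order $\rho>1$ if $\|x_k-x^*\|\le C\exp(-c\rho^k)$ for some $c,C>0$.

When $A$ is singular, fast convergence is usually derived from the local error bound

$$\|g(x)\|\ge c\,\mathrm{dist}(x,X)\quad\text{for } x \text{ near } x^*. \tag{1.2}$$

Under (1.2), Li et al. [2] proved quadratic convergence of a regularized Newton method in $\mathbb R^n$. Zhou and Chen [1], following Fan [3], took a second step with the same regularized Hessian and obtained cubic convergence. Lee and Wright [4] proved superlinear convergence in Hilbert space under $\mathrm{dist}(x,X)\le C\|g(x)\|^\gamma$ with $\gamma>1/2$. Smaller exponents can be treated by tensor methods under uniform convexity [5,6], and isolated singular roots of analytic systems by power series methods [7]. A Hölderian error bound holds in all these settings.

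Inverse and ill-posed problems are among the motivations given in [1], but they typically have no such bound. For example, let

$$f(x)=\tfrac12\langle Ax,x\rangle+\langle a,x\rangle^4,$$

where $\dim H=\infty$, $A$ is compact, positive and injective, and $a$ is outside the range of $A$. Then $X=\{0\}$, while $\|g\|$ has infimum zero on every sphere about the origin. The standard hypothesis for such problems is a source condition [8]:

$$x_0-x^*=A^\nu w\quad\text{for some } w\in H. \tag{1.3}$$

As shown in Section 4, (1.2) implies (1.3) for every $\nu>0$.

Iteratively regularized Newton methods go back to Bakushinskii [9]. Their standard analyses under source conditions [10,11] decrease the regularization parameter at most geometrically, and so give at best linear convergence. Many error estimates also need a nonlinearity condition, such as invariance of the range of $G(x)$ [12,13], which fails in the example above. Moser's method [14] is superlinear, but needs estimates for the linearized equations in a scale of spaces. Newton continuation in the regularization parameter has also been analysed for generalized self-concordant losses [15].

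We ask how much one Hessian evaluation can achieve under (1.3) alone. For convex $f$ with a Lipschitz continuous third derivative, whose Lipschitz constant is known to the method, we prove the following.

1. If $\nu>1/2$, every R-order $\rho\in(1,2\nu)$ is attained with one Hessian and a bounded number of gradients per iteration. The order $2\nu$ is attained if the number of gradients may grow geometrically with the iteration index. No smallness of $w$ is required (Theorem 4.1).
2. If $\nu>1/2$ and the gradient is perturbed by a fixed vector of small norm $\delta$, an a priori stopping rule gives the error $O(\delta^{\nu/(1+\nu)})$ after $O(\log\log(1/\delta))$ evaluations (Theorem 4.2).
3. In infinite dimensions and for $\nu\ge1/2$, no deterministic method with a geometrically growing gradient budget guarantees an order above $2\nu$ (Theorem 5.1). For $0<\nu<1/2$, the worst-case error of every deterministic method is at least a negative power of the number of evaluations (Theorem 5.2).

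Thus the threshold for cubic convergence is $\nu=3/2$, and the threshold for an order above one is $\nu=1/2$. To our knowledge, neither superlinear convergence under (1.3) alone nor the optimal order was known. In comparison with [1], we assume one more derivative, use more gradients per iteration, and obtain an R-order instead of a Q-order. In $\mathbb R^n$, condition (1.3) just says that $u$ is orthogonal to the null space of $A$. The point there is that our constants depend on $A$ only through $\|A\|$ and $\|w\|$, and not on $n$.

The exponent $2\nu$ has a simple explanation. Let the current error be $h$. Lipschitz continuity of $G$ makes the operators $G(x)+\lambda I$ comparable on a ball of radius $h$ when $\lambda\gtrsim h$. Convexity and one more derivative extend this to $\lambda\gtrsim h^2$. At that level, (1.3) determines $x^*$ to accuracy $\lambda^\nu\approx h^{2\nu}$.

Several ingredients come from earlier work. The comparison of Hessians rests on an inequality of Nesterov [16]. Minimization over a ball on which the Hessian is stable is used in [17], and the complexity of reusing Hessians is studied in [18,19]. Our correction step is an iterated Lavrentiev version of the linearized schemes in [10]. Our lower bounds use resisting oracles as in [20], and the idea that one Hessian reveals one block of a chain is due to Zhang et al. [19]. Their bound is polynomial in the accuracy. Here the blocks have rapidly decreasing scales and are joined so that (1.3) holds.

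Section 2 describes the method and Section 3 proves its global convergence. Section 4 establishes its order, and Section 5 contains the lower bounds.

## 2. The algorithm

We suppose that $f$ has been divided by a positive Lipschitz constant of its third derivative; see Assumption 1 below. For a *level* $\lambda\in(0,1/2]$, set

$$f_\lambda(x)=f(x)+\frac\lambda2\|x-x_0\|^2,\qquad g_\lambda(x)=g(x)+\lambda(x-x_0),$$

and let $x(\lambda)$ be the minimizer of $f_\lambda$. Strong convexity gives

$$\lambda\|y-y'\|\le\|g_\lambda(y)-g_\lambda(y')\|. \tag{2.1}$$

The method has two parameters, an integer $m\ge1$ and a number $\eta\in[0,1)$. Define

$$r(\lambda)=\tfrac18\lambda^{(1+\eta)/2},\qquad q(\lambda)=\tfrac12\lambda^{\eta/2},\qquad \phi(\lambda)=\tfrac12\lambda^{1+\eta},$$

and let $N(\lambda)$ be the least integer with $q(\lambda)^{N(\lambda)}\le\lambda^{m+1}$. We omit the argument $\lambda$ when it is clear.

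Iteration $k$ evaluates the Hessian only at a centre $\hat x_k$. We write $M=G(\hat x_k)+\lambda I$. The iteration uses the following two procedures.

*The trial at level $\lambda$.* Starting from $y_0=\hat x_k$, compute

$$y_{i+1}=\arg\min_{\|y-\hat x_k\|\le r}\Big\{\langle g_\lambda(y_i),y-y_i\rangle+\tfrac12\langle M(y-y_i),y-y_i\rangle\Big\},\quad 0\le i<N. \tag{2.2}$$

The output is $y_N$. The trial is *accepted* if $\|g_\lambda(y_N)\|\le\lambda^2$, and *rejected* otherwise. When the constraint is inactive, (2.2) is a Newton step for $f_\lambda$ with a frozen Hessian.

*The correction at level $\lambda$.* In general $x(\lambda)$ approaches $x^*$ no faster than $\lambda$, however large $\nu$ is. The correction removes this limitation. A *sweep* from a point $z$ sets $d_0=x_0-z$, solves approximately

$$(G(z)+\lambda I)d_j=\lambda d_{j-1}-g(z),\quad j=1,\dots,m+1, \tag{2.3}$$

and returns $z+d_{m+1}$. The operator $G(z)$ is not evaluated. For a right-hand side $b$ in (2.3), the approximate solution is $v_N$, where

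$$v_0=0,\qquad v_{i+1}=v_i+M^{-1}\big(b-D_z(v_i)-\lambda v_i\big), \tag{2.4}$$

$$D_z(v)=\frac{\|v\|}{\lambda^{m+1}}\Big(g\Big(z+\lambda^{m+1}\frac{v}{\|v\|}\Big)-g(z)\Big),\qquad D_z(0)=0.$$

The *correction of $y$* is the result of $2m$ consecutive sweeps starting from $y$.

**Algorithm 2.1** (*Regularized Newton Continuation*).

*Step 1.* Choose $x_0$, $m$ and $\eta$. Set $\hat x_0=x_0$, $\lambda_0=1/2$ and $k:=0$.

*Step 2.* Evaluate $G(\hat x_k)$ and run the trial at level $\lambda_k$, with output $y$. If it is rejected, set $x_{k+1}=x_k$, $\hat x_{k+1}=y$, $\lambda_{k+1}=\lambda_k$, and go to Step 5. Otherwise set $\mu:=\lambda_k$.

*Step 3.* While $\mu>\lambda_k^{2m}$, run the trial at level $\phi(\mu)$. If it is accepted, replace $\mu$ by $\phi(\mu)$ and $y$ by the output. If it is rejected, leave the loop.

*Step 4.* Compute the correction $z$ of $y$ at level $\mu$. Set $\mu_k=\mu$, $\lambda_{k+1}=\phi(\mu)$ and

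$$x_{k+1}=\hat x_{k+1}=\begin{cases}z,&\text{if }\|z-y\|\le r(\mu),\\ y,&\text{otherwise.}\end{cases}$$

*Step 5.* Increase $k$ by one and return to Step 2.

An iteration is called *successful* if it reaches Step 4.

We work in exact arithmetic and measure cost by evaluations of $g$ and $G$. All linear algebra in iteration $k$ involves only shifts of $G(\hat x_k)$. A trial needs $N+1$ gradients, and a correction needs at most $2m(1+(m+1)N)$.

If $\eta>0$, then $N\le1+2(m+1)/\eta$, and an iteration contains at most $2+\log(2m)/\log(1+\eta)$ trials. Hence the number of gradients per iteration is bounded in terms of $m$ and $\eta$ only.

If $\eta=0$, every level in iteration $k$ is at least $\lambda_k^{2m}/2$, so the iteration needs $O(\log^2(1/\lambda_k))$ gradients. Moreover $\lambda_{k+1}\ge\lambda_k^{2m+2}$, which gives $\log_2(1/\lambda_k)\le(2m+2)^k$. Hence the number of gradients grows at most geometrically with $k$.

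## 3. Global convergence

Let $T(x)$ denote the third derivative of $f$. For $a\in H$, the operator $T(x)[a]$ is self-adjoint, and the form $\langle T(x)[a]b,c\rangle$ is symmetric in $a,b,c$. For a positive definite operator $P$ we write $\|v\|_P=\langle Pv,v\rangle^{1/2}$.

**Assumption 1.** The function $f$ is convex and three times differentiable, and

$$\|T(x)-T(y)\|\le\|x-y\|,\quad\forall x,y\in H.$$

By Taylor's formula,

$$\|G(x+a)-G(x)-T(x)[a]\|\le\tfrac12\|a\|^2, \tag{3.1}$$

$$\|g(x+a)-g(x)-G(x)a-\tfrac12T(x)[a]a\|\le\tfrac16\|a\|^3. \tag{3.2}$$

The first lemma is a form of Nesterov's inequality [16].

**Lemma 3.1.** *Let Assumption 1 hold, let $\lambda>0$, and put $P=G(x)+\lambda I$. Then*

$$|\langle T(x)[a]b,c\rangle|\le\lambda^{-1/2}\|a\|\,\|b\|_P\|c\|_P. \tag{3.3}$$

*If $\|a\|\le\lambda^{1/2}$, then also*

$$\pm\big(G(x+a)-G(x)\big)\preceq2\lambda^{-1/2}\|a\|P. \tag{3.4}$$

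**Proof.** Let $a\neq0$ and $t=\lambda^{1/2}/\|a\|$. By convexity and (3.1),

$$0\preceq G(x\mp ta)\preceq P\mp tT(x)[a].$$

Hence $\|P^{-1/2}T(x)[a]P^{-1/2}\|\le1/t$, which is (3.3). If $\|a\|\le\lambda^{1/2}$, then $\|a\|^2I\preceq\lambda^{-1/2}\|a\|P$, and (3.4) follows from (3.1). □

Taking $\lambda=\|a\|^2$ in (3.4) gives

$$\|G(x+a)\|\le3\|G(x)\|+2\|a\|^2. \tag{3.5}$$

At any level $\lambda$ we have $q\le1/2$, and (3.4) gives

$$(1-q)M\preceq G(y)+\lambda I\preceq(1+q)M\quad\text{whenever }\|y-\hat x_k\|\le2r. \tag{3.6}$$

**Lemma 3.2.** *Let Assumption 1 hold, and consider a trial at level $\lambda$.*

(i) *For every $y$ with $\|y-\hat x_k\|\le r$,*
$$f_\lambda(\hat x_k)-f_\lambda(y_N)\ge\tfrac14\big(f_\lambda(\hat x_k)-f_\lambda(y)\big).$$

(ii) *If $\|x(\lambda)-\hat x_k\|\le r$ and $2r\|M\|\le1$, the trial is accepted.*

**Proof.** (i) Put $\varphi(d)=\langle g_\lambda(y_i),d\rangle+\frac12\|d\|_M^2$ and $s=y_{i+1}-y_i$. Since $y_i$ is feasible in (2.2), the optimality condition gives $\varphi(s)\le-\frac12\|s\|_M^2$. Therefore, by (3.6),

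$$f_\lambda(y_{i+1})-f_\lambda(y_i)\le\varphi(s)+\tfrac q2\|s\|_M^2\le(1-q)\varphi(s).$$

Let $d=y-y_i$. The point $y_i+(1-q)d$ is feasible, so (3.6) also gives

$$\varphi(s)\le(1-q)\Big(\langle g_\lambda(y_i),d\rangle+\tfrac{1-q}2\|d\|_M^2\Big)\le(1-q)\big(f_\lambda(y)-f_\lambda(y_i)\big).$$

Thus no step increases $f_\lambda$, and the first step alone gives the stated decrease.

(ii) The point $y_{i+1}$ is the projection of $y_i-M^{-1}g_\lambda(y_i)$ onto the ball in the norm $\|\cdot\|_M$. By (3.6), the map $y_i\mapsto y_{i+1}$ is a contraction of the ball with factor $q$ in this norm. It fixes $x(\lambda)$. Hence

$$\|g_\lambda(y_N)\|\le\tfrac32\|M\|^{1/2}\|y_N-x(\lambda)\|_M\le\tfrac32\|M\|q^Nr\le\lambda^{m+1}\le\lambda^2.\qquad\square$$

By (2.1) and the test in Step 4, every successful iteration satisfies

$$\|x_{k+1}-x(\mu_k)\|\le\mu_k+r(\mu_k)\le1. \tag{3.7}$$

**Lemma 3.3.** *Let Assumption 1 hold. Suppose that $k=0$ or that iteration $k-1$ is successful. Let $\bar x\in H$ and $\lambda'>0$ satisfy $\|g(\bar x)\|\le\lambda'\le\lambda_k$. Then the number of consecutive unsuccessful iterations starting at $k$ is bounded in terms of $\lambda'$ and upper bounds for $\|x_0-\bar x\|$ and $\|G(\bar x)\|$.*

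**Proof.** Put $\lambda=\lambda_k$. By (2.1), $\|x(\mu)-\bar x\|\le\|x_0-\bar x\|+1$ for every $\mu\ge\lambda'$. Together with (3.7), this gives $\|\hat x_k-\bar x\|\le\|x_0-\bar x\|+2$.

Let $E_j=f_\lambda(\hat x_j)-f_\lambda(x(\lambda))$. By (3.5), $E_k$ is at most a constant $E>0$ depending only on the stated quantities. As long as the iterations are unsuccessful, $E_j$ does not increase, and

$$\|\hat x_j-x(\lambda)\|^2\le2E_j/\lambda'\le 2E/\lambda'. \tag{3.8}$$

Set $t=\min\{1,r(\lambda')(\lambda'/(2E))^{1/2}\}$. Lemma 3.2(i), applied to $y=\hat x_j+t(x(\lambda)-\hat x_j)$, and convexity give $E_{j+1}\le(1-t/4)E_j$.

By (3.8) and (3.5), $\|g_\lambda(\hat x_j)\|$ is therefore bounded by a decreasing geometric sequence whose constants depend only on the stated quantities. An unsuccessful iteration $j$ requires $\|g_\lambda(\hat x_{j+1})\|>\lambda'^2$, and the claim follows. □

**Theorem 3.1.** *Let Assumption 1 hold and let $X\neq\emptyset$. For every $x_0$, the iterates of Algorithm 2.1 converge in norm to $x^*$.*

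**Proof.** By Lemma 3.3 with $\bar x=x^*$, there are infinitely many successful iterations. Each of them at least halves the level, and the others leave $x_k$ unchanged. In view of (3.7), it remains to recall why $x(\lambda)\to x^*$ as $\lambda\to0$.

Monotonicity of $g$ gives

$$\|x(\lambda)-x^*\|^2\le\langle u,x(\lambda)-x^*\rangle.$$

So $x(\lambda)$ is bounded. Since $f(x(\lambda))\le f(x^*)+\frac\lambda2\|u\|^2$, every weak cluster point $x$ belongs to $X$, and hence satisfies $\langle u,x-x^*\rangle\le0$. The displayed inequality now gives $x(\lambda)\to x^*$. □

## 4. Local convergence

We now add the source condition and a corresponding restriction on the parameters.

**Assumption 2.** Condition (1.3) holds with $1/2<\nu\le m$, and

$$\rho:=\frac{2\nu}{(1+\eta)^2}>1.$$

The algorithm does not use $\nu$ or $w$. If $\eta=0$, the condition $\rho>1$ is automatic.

We first check that (1.2) implies (1.3) for every $\nu>0$. Let $\mathcal N$ be the null space of $A$. Since $g$ vanishes on the convex set $X$, we have $X-x^*\subset\mathcal N$. For $v\perp\mathcal N$ and $t>0$, it follows that $\mathrm{dist}(x^*+tv,X)\ge t\|v\|$, and (1.2) gives $\|Av\|\ge c\|v\|$. So $A$ is invertible on $\mathcal N^\perp$, and $A^\nu$ has range $\mathcal N^\perp$. For $v\in\mathcal N$, (1.2) shows that $X$ contains points $x^*\pm tv+o(t)$. Since $x^*$ is the projection of $x_0$ onto $X$, this forces $\langle u,v\rangle=0$. Hence $u\in\mathcal N^\perp$, as required.

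In this section, all constants depend only on $\nu$, $m$, $\eta$ and upper bounds for $\|w\|$ and $\|A\|$. The same applies to the $O$-notation and to the meaning of "small". Put

$$\theta=\min\{\nu,1\},\qquad J=\lambda(A+\lambda I)^{-1},\qquad p=Ju.$$

Assumption 2 and $\eta<1$ give $\theta>(1+\eta)/2$, so that

$$\lambda^\theta/r(\lambda)\to0\quad\text{as }\lambda\to0. \tag{4.1}$$

To cover noisy data later, the lemmas below use the equation $g(x^*)=0$ only through the weaker condition

$$\|g(x^*)\|\le\lambda^{1+\nu}. \tag{4.2}$$

### 4.1. Acceptance of the trials

**Lemma 4.1.** *Let Assumptions 1 and 2 hold. Then*

$$\|p\|=O(\lambda^\theta),\qquad\|p\|_{A+\lambda I}=O(\lambda),\qquad\|g_\lambda(x^*+p)\|=O(\lambda^{1+\theta}). \tag{4.3}$$

*Consequently, every $y$ with $\|g_\lambda(y)\|\le\lambda^2$ satisfies $\|y-x^*\|=O(\lambda^\theta)$.*

**Proof.** The spectral theorem gives

$$\|p\|\le\lambda^\theta\|A^{\nu-\theta}w\|,\qquad \|p\|_{A+\lambda I}\le\lambda\|A^{\nu-1/2}w\|.$$

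For a unit vector $a$ and any $\tau>0$, symmetry and (3.3) give

$$|\langle T(x^*)[p]p,a\rangle|=|\langle T(x^*)[a]p,p\rangle|\le\tau^{-1/2}\langle Ap,p\rangle+\tau^{1/2}\|p\|^2.$$

Taking the infimum over $\tau$, we obtain $\|T(x^*)[p]p\|\le2\|p\|\langle Ap,p\rangle^{1/2}$.

Since $(A+\lambda I)p=\lambda u$, we have $g_\lambda(x^*+p)=g(x^*+p)-Ap$. By (3.2) and (4.2),

$$\|g_\lambda(x^*+p)\|\le\lambda^{1+\nu}+\|p\|\langle Ap,p\rangle^{1/2}+\tfrac16\|p\|^3=O(\lambda^{1+\theta}),$$

because $3\theta\ge1+\theta$. The last assertion follows from (2.1) with $y'=x^*+p$. □

**Lemma 4.2.** *Let Assumptions 1 and 2 hold. If $\lambda$ is small and $\|\hat x_k-x^*\|\le r(\lambda)/2$, the trial at level $\lambda$ is accepted.*

**Proof.** Lemma 4.1 and (4.1) give $\|x(\lambda)-x^*\|\le r/2$. By (3.6), $M\preceq2(A+\lambda I)$, so $2r\|M\|\le1$ for small $\lambda$. Now apply Lemma 3.2(ii). □

### 4.2. Accuracy of the correction

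We shall repeatedly use the inequalities

$$\lambda^{1/2}\|v\|\le\|v\|_M,\qquad\|v\|_{M^{-1}}\le\lambda^{-1/2}\|v\|. \tag{4.4}$$

**Lemma 4.3.** *Let Assumption 1 hold, let $\lambda$ be small, and let $\|z-\hat x_k\|\le2r$. Put $\bar v=(G(z)+\lambda I)^{-1}b$. Then iteration (2.4) satisfies*

$$\|v_N-\bar v\|_M\le13\lambda^{m+1/2}\|\bar v\|_M.$$

**Proof.** We have $D_z(v)=\bar Gv$, where $\bar G$ is the mean of $G$ over a segment of length $\lambda^{m+1}$ starting at $z$. By (3.4) and (3.6), $\pm(\bar G-G(z))\preceq\epsilon M$ with $\epsilon=3\lambda^{m+1/2}$. Using (3.6) again, we get

$$\|v_{i+1}-\bar v\|_M\le q\|v_i-\bar v\|_M+\epsilon\|v_i\|_M.$$

If $\epsilon\le1/4$, induction gives $\|v_i-\bar v\|_M\le\|\bar v\|_M$, and hence $\|v_i\|_M\le2\|\bar v\|_M$. Summing the recursion gives $\|v_N-\bar v\|_M\le(q^N+4\epsilon)\|\bar v\|_M$, which implies the claim. □

The next lemma is the main step of the analysis.

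**Lemma 4.4.** *Let Assumptions 1 and 2 hold. Suppose that the trial at a small level $\lambda$ is accepted with output $y$, and let $\tilde z$ be the correction of $y$. Then, for a constant $c_1\ge1$,*

$$\|\tilde z-x^*\|\le c_1\lambda^\nu,\qquad\|\tilde z-y\|\le r(\lambda).$$

**Proof.** We have $\|y-\hat x_k\|\le r$, and $\|y-x^*\|=O(\lambda^\theta)$ by Lemma 4.1. By (4.1), all points within $O(\lambda^\theta)$ of $x^*$ therefore lie in the ball where (3.6) holds. In particular, for $d=y-x^*-p$,

$$\tfrac12\|d\|_M^2\le\langle g_\lambda(y)-g_\lambda(x^*+p),d\rangle=O(\lambda^{1+2\theta})=O(\lambda^2).$$

By (4.3) and (3.6), we also have

$$\|J^ju\|=O(\lambda^\theta),\qquad\|J^ju\|_M=O(\lambda),\qquad j\ge1. \tag{4.5}$$

Thus, for $z=y$, the error $e=z-x^*$ satisfies

$$\|e\|=O(\lambda^\theta),\qquad\|e\|_M=O(\lambda). \tag{4.6}$$

Now let $z$ be any point satisfying (4.6), and let $z^+$ be the result of one sweep from $z$. We claim that

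$$\|z^+-x^*\|_M=O(\omega),\quad\text{where }\omega=\lambda^{\nu+1/2}+\lambda^{\theta-1/2}\|e\|_M. \tag{4.7}$$

For small $\lambda$ we have $\|e\|\le\lambda^{1/2}$, so $\|e\|^2\le\|e\|_M$. By symmetry, $T(x^*)[e]a=T(x^*)[a]e$. Applying (3.3) to the latter expression, and using (3.1), (3.6) and (4.4), we obtain

$$\|(G(x^*+te)-A)a\|_{M^{-1}}\le2\lambda^{-1/2}\|a\|\,\|e\|_M,\qquad 0\le t\le1,\quad a\in H. \tag{4.8}$$

The purpose of using symmetry is that $a$ appears here in the original norm.

Put $K=G(z)$. Since

$$g(z)-Ke=g(x^*)+\int_0^1(G(x^*+te)-A)e\,dt-(K-A)e,$$

it follows from (4.2), (4.5), (4.6) and (4.8) that

$$\|g(z)-Ke\|_{M^{-1}}+\|(K-A)J^ju\|_{M^{-1}}=O(\omega),\qquad j\ge1. \tag{4.9}$$

Let $d_j$ be the computed solution of the $j$th system in (2.3), and let $\bar d_j$ be the exact solution with the same right-hand side. Define

$$\Delta_j=e+d_j-J^ju,\qquad\bar\Delta_j=e+\bar d_j-J^ju.$$

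Then $\Delta_0=0$. From $(A+\lambda I)J^ju=\lambda J^{j-1}u$ we get

$$(K+\lambda I)\bar\Delta_j=\lambda\Delta_{j-1}-(K-A)J^ju-(g(z)-Ke).$$

By (3.6), (4.4) and (4.9),

$$\|\bar\Delta_j\|_M\le2\|\Delta_{j-1}\|_M+O(\omega).$$

Suppose that $\|\Delta_{j-1}\|_M=O(\omega)$. Since $\omega=O(\lambda)$, the vector $\bar d_j=\bar\Delta_j-e+J^ju$ has $M$-norm $O(\lambda)$. Lemma 4.3 then gives

$$\|\Delta_j-\bar\Delta_j\|_M=O(\lambda^{m+3/2})=O(\omega).$$

By induction, $\|\Delta_{m+1}\|_M=O(\omega)$. Moreover,

$$\|J^{m+1}u\|_M^2\le2\|w\|^2\sup_{t\ge0}\frac{\lambda^{2m+2}t^{2\nu}}{(t+\lambda)^{2m+1}}\le2\|w\|^2\lambda^{2\nu+1}.$$

Since $z^+-x^*=J^{m+1}u+\Delta_{m+1}$, this proves (4.7).

By (4.6), $\omega=O(\lambda^{\theta+1/2})$. Hence (4.7) and (4.4) show that $z^+$ again satisfies (4.6), possibly with larger constants. The number of sweeps is fixed, so (4.7) applies to all of them when $\lambda$ is small. We obtain

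$$\|\tilde z-x^*\|_M=O\big(\lambda^{\nu+1/2}+\lambda^{1+2m(\theta-1/2)}\big)=O(\lambda^{\nu+1/2}).$$

The last equality uses $\theta=\nu$ when $\nu\le1$, and $m\ge\nu$ when $\theta=1$. The first assertion now follows from (4.4), and the second from (4.1). □

### 4.3. The order of convergence

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Then the iterates of Algorithm 2.1 satisfy*

$$\|x_k-x^*\|\le C\exp(-c\rho^k)\quad\text{for all }k\ge0,\qquad\rho=\frac{2\nu}{(1+\eta)^2},$$

*where $c,C>0$ depend only on $\nu$, $m$, $\eta$ and upper bounds for $\|w\|$ and $\|G(x^*)\|$.*

**Proof.** Put $c_2=(32c_1)^{\rho/\nu}$. Choose $\bar\lambda\le1/2$ so small that Lemmas 4.2 and 4.4 apply at all levels $\lambda\le\bar\lambda$, and $c_2\bar\lambda^{\rho-1}\le1/2$.

Let $k_0$ be the first successful iteration with $\mu_{k_0}\le\bar\lambda$. At most $\log_2(1/\bar\lambda)$ successful iterations precede it, and $\lambda_k\ge\phi(\bar\lambda)$ for $k\le k_0$. By Lemma 3.3, $k_0$ is bounded by a constant.

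Suppose that iteration $k$ is successful and $\mu_k\le\bar\lambda$. By Lemma 4.4, Step 4 selects the corrected point, and

$$\|x_{k+1}-x^*\|=\|\hat x_{k+1}-x^*\|\le c_1\mu_k^\nu. \tag{4.10}$$

Since $r(\phi(\mu))\ge\mu^{\nu/\rho}/16$, Lemma 4.2 shows that, in iteration $k+1$, the trial at level $\phi(\mu)$ is accepted whenever

$$c_2\mu_k^\rho\le\mu\le\bar\lambda. \tag{4.11}$$

The value $\mu=\mu_k$ satisfies (4.11), so iteration $k+1$ is successful.

If its loop in Step 3 ends with a rejection, then $\mu_{k+1}<c_2\mu_k^\rho$ by (4.11). Otherwise $\mu_{k+1}\le\lambda_{k+1}^{2m}\le\mu_k^\rho$. In both cases,

$$\mu_{k+1}\le c_2\mu_k^\rho. \tag{4.12}$$

By induction, (4.10) and (4.12) hold for every $k\ge k_0$. The numbers $\beta_k=c_2\mu_k^{\rho-1}$ satisfy $\beta_{k_0}\le1/2$ and $\beta_{k+1}\le\beta_k^\rho$. Therefore

$$\mu_k^{\rho-1}\le2^{-\rho^{k-k_0}},\qquad k\ge k_0. \tag{4.13}$$

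Together with (4.10), this proves the estimate for $k>k_0$. For $k\le k_0$ we have $\|x_k-x^*\|\le\|u\|+2$, as in the proof of Lemma 3.3, and it suffices to enlarge $C$. □

In particular, let $\nu>3/2$, and choose $m\ge\nu$ and $\eta\in(0,1)$ with $(1+\eta)^2\le2\nu/3$. The method then converges R-cubically, with one Hessian and a bounded number of gradients per iteration. The choice $\eta=0$ gives the order $2\nu$ simultaneously for all $\nu\in(1/2,m]$.

We turn to noisy data. Suppose that only

$$f^\delta(x)=f(x)-\langle\xi,x\rangle,\qquad\|\xi\|\le\delta,$$

is available. This function need not have a minimizer. Put $\lambda_\delta=\delta^{1/(1+\nu)}$, and apply Algorithm 2.1 to $f^\delta$ with $\phi(\lambda)$ replaced by $\max\{\phi(\lambda),\lambda_\delta\}$. As soon as the trial at level $\lambda_\delta$ is accepted, execute Step 4 and return its result $x^\delta$.

**Theorem 4.2.** *Let $f$ satisfy Assumptions 1 and 2, and let $\delta>0$ be small. Then the modified algorithm stops after at most*

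$$\frac{\log\log(1/\delta)}{\log\rho}+O(1)$$

*iterations, and $\|x^\delta-x^*\|\le c_1\delta^{\nu/(1+\nu)}$. If $\eta>0$, the total number of gradient and Hessian evaluations is $O(\log\log(1/\delta))$.*

**Proof.** The function $f^\delta$ satisfies Assumption 1 and has the same Hessian as $f$. Its gradient at $x^*$ has norm at most $\delta$, so (4.2) holds at every level $\lambda\ge\lambda_\delta$. Lemmas 4.1–4.4 therefore apply.

Take $\delta$ so small that $\lambda_\delta\le\phi(\bar\lambda)$. Lemma 3.3 with $\bar x=x^*$ bounds $k_0$ as before. Since $r$ is increasing, (4.11) also guarantees acceptance at the level $\max\{\phi(\mu),\lambda_\delta\}$. Hence all iterations from $k_0$ on are successful, and (4.13) holds for those that do not stop the algorithm.

Such iterations have $\mu_k>\lambda_\delta$, which gives the bound on their number. The error estimate is Lemma 4.4 at level $\lambda_\delta$. The last assertion follows from the evaluation count in Section 2. □

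In general, the exponent $\nu/(1+\nu)$ cannot be improved even for quadratic $f$ [8, Chapter 3].

## 5. Optimality of the order

Let $H=\ell^2$ and $x_0=0$. For $\nu,R>0$, let $\mathcal F(\nu,R)$ be the class of functions that satisfy Assumption 1, have a minimizer, and satisfy (1.3) with $\|w\|\le R$ and $\|A\|\le1$. The estimate of Theorem 4.1 is uniform on this class.

A *first-order call* at $y$ returns $f(y)$ and $g(y)$. A *second-order call* also returns the whole operator $G(y)$. A deterministic method chooses each point as an arbitrary function of the previous answers.

We say that a method has *budget* $b\ge1$ if it proceeds in stages $k=0,1,\dots$ as follows. In stage $k$ it makes at most $b^{k+1}$ first-order calls, announces $x_k$, and makes one second-order call at any point. By the counts in Section 2, Algorithm 2.1 has such a budget, with $b$ depending only on $m$ and $\eta$.

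**Theorem 5.1.** *Let $\nu\ge1/2$, $R>0$ and $b\ge1$. There is a constant $C=C(\nu,R,b)$ with the following property. For every deterministic method with budget $b$, there is $f\in\mathcal F(\nu,R)$ such that, for all $k\ge0$,*

$$\mathrm{dist}(x_k,X)\ge\begin{cases}\exp(-C(2\nu)^k),&\nu>1/2,\\ \exp(-C(k+1)^2),&\nu=1/2.\end{cases}$$

**Proof.** *The function.* Put $n_j=\lfloor b^{j+1}\rfloor+1$. Let $\{e_{j,i}:j\ge0,\ 1\le i\le n_j\}$ be an orthonormal family, ordered lexicographically, which will be chosen later. The vectors with first index $j$ form block $j$. Define

$$h_0=1,\qquad h_{j+1}=c\,2^{-j}n_j^{-2\nu-1/2}h_j^{2\nu},\qquad c=\tfrac18\kappa^\nu\min\{1,R\}, \tag{5.1}$$

where $\kappa\in(0,1]$ is an absolute constant fixed below. Since $2\nu\ge1$,

$$h_{j+1}\le h_j/(8\sqrt{n_j}). \tag{5.2}$$

Write $v_{j,i}=\langle x,e_{j,i}\rangle$ and $t_j=v_{j,n_j}$. Introduce the constants $v_{j,0}=4h_{j+1}$ and $t_{-1}=2$, and set

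$$Q_j(x)=t_{j-1}^2+\sum_{i=1}^{n_j}(v_{j,i}-v_{j,i-1})^2.$$

Fix a convex nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[3,\infty)$. Define

$$f=\kappa\sum_{j\ge0}F_j,\qquad F_j=h_j^4\,\psi(Q_j/h_j^2). \tag{5.3}$$

*Smoothness.* The function $\Psi(z)=\psi(\|z\|^2)$ is convex on every Euclidean space. Its derivatives of orders 2, 3 and 4 are bounded independently of the dimension, because $\psi'$ is bounded and $\psi''$ is supported in $[1,3]$.

We can write $F_j(x)=h_j^4\Psi((B_jx+z_j)/h_j)$, where $z_j$ is a constant vector and the linear maps $B_j$ satisfy

$$\|B_j\|\le2,\qquad\sum_j\|B_ja\|^2\le5\|a\|^2. \tag{5.4}$$

Hence $\|D^lF_j\|=O(h_j^{4-l})$ for $l=2,3,4$. For $j\ge1$, (5.2) shows that $F_j$ vanishes near $0$. Since $\sum_jh_j<\infty$, the series (5.3) and its first three derivatives converge uniformly on bounded sets.

By (5.4) and the Cauchy–Schwarz inequality, the second and fourth derivatives of the partial sums of $\sum_jF_j$ are bounded by an absolute constant. We choose $\kappa$ so that Assumption 1 holds and $\|G\|\le1$ everywhere.

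*The solution and the source condition.* Define $\bar x$ in the closed span of the family by letting its coordinates in block $j$ minimize

$$h_j^2\sum_{i=1}^{n_j}(v_{j,i}-v_{j,i-1})^2+h_{j+1}^2t_j^2. \tag{5.5}$$

These coordinates decrease affinely in $i$ from $v_{j,0}=4h_{j+1}$ to

$$\bar t_j=\frac{4h_{j+1}}{1+n_jh_{j+1}^2/h_j^2}\ge2h_{j+1}.$$

The component $\bar x_j$ in block $j$ has norm at most $4\sqrt{n_j}\,h_{j+1}\le h_j/2$, so $\bar x\in H$.

For every $j$ we have $Q_j(\bar x)\ge4h_j^2$. Thus each term of (5.3) is evaluated where $\psi'=1$ and $\psi''=0$. Regrouping the terms by blocks gives the quadratics (5.5), so $g(\bar x)=0$. It also shows that $A=G(\bar x)$ is block diagonal. Its blocks satisfy

$$A_j\succeq\kappa h_j^2n_j^{-2}I,$$

because $\sum_{i=1}^na_i^2\le n^2\sum_{i=1}^n(a_i-a_{i-1})^2$ whenever $a_0=0$.

Since $X-\bar x$ lies in the null space of $A$, all solutions have the same coordinates $v_{j,i}$ as $\bar x$. Hence $x^*=\bar x$, and

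$$\mathrm{dist}(x,X)\ge2h_{j+1}\quad\text{whenever }t_j(x)=0. \tag{5.6}$$

By (5.1),

$$\|A_j^{-\nu}\bar x_j\|\le4\kappa^{-\nu}n_j^{2\nu+1/2}h_j^{-2\nu}h_{j+1}\le R\,2^{-j-1}.$$

So (1.3) holds with $w=-\sum_jA_j^{-\nu}\bar x_j$, and $f\in\mathcal F(\nu,R)$ for every choice of the family.

*The choice of the family.* Suppose that $y$ is orthogonal to $e_{j,i}$ and to all later vectors. For every $l>j$ we then have $Q_l(y)=16h_{l+1}^2<h_l^2$, so $F_l$ vanishes near $y$. Consequently $f(y)$, $g(y)$ and $G(y)$ are determined by $y$ and blocks $0,\dots,j$. Moreover, the differences $v_{j,l}-v_{j,l-1}$ vanish at $y$ for $l>i$. Hence $f(y)$ and $g(y)$ are already determined by $y$ and the vectors up to $e_{j,i}$.

We choose the vectors while the method runs. Each new vector is taken orthogonal to all earlier vectors and to all points queried or announced so far. This is possible because these are finite in number.

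At the start of stage $k$, blocks $0,\dots,k-1$ have been chosen. When the $i$th first-order call of the stage is made, choose $e_{k,i}$ and answer the call. When the second-order call is made, choose the rest of block $k$ and answer it. By the observation above, all answers agree with the final function (5.3).

There are fewer than $n_k$ first-order calls in stage $k$, so $e_{k,n_k}$ is chosen after $x_k$ has been announced. Thus $t_k(x_k)=0$, and (5.6) gives $\mathrm{dist}(x_k,X)\ge2h_{k+1}$.

Finally, (5.1) gives

$$\log(1/h_{j+1})=2\nu\log(1/h_j)+O(j+1).$$

Hence $\log(1/h_{k+1})$ is $O((2\nu)^k)$ if $\nu>1/2$, and $O((k+1)^2)$ if $\nu=1/2$. □

Below the threshold $\nu=1/2$, a quartic chain of the type used in [20] excludes even a uniform linear rate in the number of calls.

**Theorem 5.2.** *Let $0<\nu<1/2$ and $R>0$. There is $c=c(\nu,R)>0$ such that, for every deterministic method that returns a point $x$ after $K\ge1$ calls of either order, some $f\in\mathcal F(\nu,R)$ satisfies*

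$$\mathrm{dist}(x,X)\ge c\,(K+1)^{-(8\nu+1)/(2-4\nu)}.$$

**Proof.** Put $n=K+1$ and

$$a=2c\,n^{-(8\nu+1)/(2-4\nu)},\qquad\sigma=\frac{a^2}{3072\,n^4},$$

with $c\le1/2$. For orthonormal vectors $e_1,\dots,e_n$, let $v_i=\langle x,e_i\rangle$ and $v_0=a$, and define

$$f(x)=\frac1{384}\sum_{i=1}^n(v_i-v_{i-1})^4+\frac\sigma2\|x\|^2.$$

This function satisfies Assumption 1. Its unique minimizer lies in the span of the $e_i$. The coordinates of the minimizer lie in $[0,a]$, since truncation to this interval does not increase $f$. Hence $\|A\|\le1$. Since $A\succeq\sigma I$,

$$\|A^{-\nu}x^*\|\le\sigma^{-\nu}\sqrt n\,a=3072^\nu(2c)^{1-2\nu}\le R$$

for small $c$. Thus $f\in\mathcal F(\nu,R)$.

At the point $a\sum_ie_i$, the value of $f$ is $a^4/(6144n^3)$. By Jensen's inequality, $f$ is larger than this whenever $v_n<a/2$. Therefore $\langle x^*,e_n\rangle\ge a/2$.

If $y$ is orthogonal to $e_i,\dots,e_n$, then $f(y)$, $g(y)$ and $G(y)$ are determined by $y$ and $e_1,\dots,e_i$. As in the previous proof, choose $e_i$ at the $i$th call, and choose $e_n$ after the method has returned $x$. Then $\langle x,e_n\rangle=0$, so $\|x-x^*\|\ge a/2$. □

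Combining Theorem 5.1 with Theorem 4.1 gives the main result of the paper.

**Theorem 5.3.** *Let $\nu>1/2$ and $R>0$, and let $b$ be sufficiently large in terms of $\nu$. Let $\mathcal E_k$ be the infimum, over deterministic methods with budget $b$, of the worst-case value of $\|x_k-x^*\|$ on $\mathcal F(\nu,R)$. Then there are $c,C>0$ such that*

$$\exp\big(-C(2\nu)^k\big)\le\mathcal E_k\le C\exp\big(-c(2\nu)^k\big),\qquad k\ge0.$$

*The upper bound is attained by Algorithm 2.1 with $m=\lceil\nu\rceil$ and $\eta=0$. Among deterministic methods with a bounded number of first-order calls per Hessian, the supremum of the R-orders that can be guaranteed on $\mathcal F(\nu,R)$ is also $2\nu$.*
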